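\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amssymb,amsthm,amsmath}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\x}{\mathbf{x}}

\begin{document}

\begin{frontmatter}

\title{Randomized Strategyproof Mechanisms Need Exactly Twice as Many Facilities to Match the Optimal Envy Ratio on a Fixed Interval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The envy ratio of a placement of facilities is the largest ratio between the utilities of two agents. Strategyproof mechanisms cannot minimize it. We ask how many facilities a strategyproof mechanism needs in order to be, on every instance, as fair as the best placement of $k$ facilities.

On a fixed interval with at least $2k+1$ agents, the answer for randomized mechanisms is exactly $2k$. With $2k$ facilities, the Equal Cost mechanism of Fotakis and Tzamos matches the optimum in every realization. With $m<2k$ facilities, the best approximation ratio is $1+\Theta(1/m)$, so the loss has the same order as when the reports are ignored. We also give a deterministic strategyproof mechanism that matches the optimum with $4k+3$ facilities. It depends only on the set of reported locations, and with at least $k^2$ agents every deterministic mechanism of this kind needs $11k/5-O(\sqrt{k})$ facilities. On a relative interval with at least $2k+1$ agents, the answer for randomized mechanisms is $2k-1$ or $2k$. In a Euclidean ball of fixed dimension at least two, and for $k\ge2$, it grows linearly with the number of agents.
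\end{abstract}

\end{frontmatter}

\section{Introduction}

In a facility location game, a planner builds public facilities for agents whose locations are private, and every agent wants a facility close to her. No payments are available, so the rule that places the facilities must itself make truthful reporting a best strategy. Such a rule is called strategyproof. \textit{Approximate mechanism design without money} \citep{Procaccia2009} studies how much of the planner's objective is lost to this requirement.

\citet{Ding2020} proposed a fairness objective for this game, the \textit{envy ratio}. It divides the utility of the best-off agent by that of the worst-off agent. They proved that for one facility on an interval some loss is unavoidable, even with randomization, and they suggested studying several facilities and higher dimensions. Later work has estimated the loss when the mechanism and the optimum have the same number of facilities \citep{Liu2021,Aziz2025}.

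A planner who will not accept this loss can build more. We therefore measure the cost of strategyproofness in facilities. Call a mechanism \textit{$k$-optimal} if, on every instance, its envy ratio is at most that of the best placement of $k$ facilities chosen with knowledge of all locations. How many facilities does a strategyproof $k$-optimal mechanism need?

It is not clear that any number independent of the population suffices. A fixed grid of facilities, however fine, leaves some envy on instances where the optimum has none. Indeed, we show that in a disk no such number exists for $k\ge 2$. On a fixed interval the number exists, and we determine it for every $k$.

\subsection{Our Results}

Let $n$ be the number of agents and $m$ the number of facilities available to the mechanism. Section \ref{pre} describes the model.

In Section \ref{fixed}, agents and facilities lie on a fixed interval. Our main result (Theorem \ref{main}) is the following.
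\begin{quote}
\textit{For $n\ge 2k+1$, a randomized strategyproof $k$-optimal mechanism with $m$ facilities exists if and only if $m\ge 2k$.}
\end{quote}
The transition is abrupt. For every $m<2k$, the best approximation ratio against $k$ facilities lies between $1+\frac{1}{25(m+2)}$ and $1+\frac1{2m-1}$, and the upper bound is achieved without reading the reports. Thus the first $k-1$ extra facilities reduce the loss by at most a constant factor, while the next one removes it. The case $m=k$ determines the order of the loss of randomized mechanisms in the ordinary $k$-facility game.

The mechanism for $m=2k$ is Equal Cost, due to \citet{FT2016}. Our contribution on this side is the observation that it gives every agent a cost no larger than the \textit{envy} of any placement of $k$ facilities. The matching lower bound applies to all mechanisms that are strategyproof in expectation.

For the deterministic case, we design a strategyproof $k$-optimal mechanism with $4k+3$ facilities. It is set-based, meaning that it sees only which locations are occupied. For $n\ge k^2$, every deterministic set-based strategyproof $k$-optimal mechanism needs at least $11k/5-19\sqrt k$ facilities. Within this class, randomization therefore saves a constant fraction of the facilities when $k$ is large.

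In Section \ref{relative}, we turn to the relative interval of \citet{Ding2020}. For every $\beta>0$ and $n\ge 2k+1$, randomized mechanisms can be strategyproof and $k$-optimal with $2k$ facilities but not with $2k-2$.

In Section \ref{ball}, we consider a Euclidean ball of dimension $d\ge2$. For $k\ge 2$, every strategyproof $k$-optimal mechanism needs more than $(n-2)/d$ facilities.

\subsection{Related Work}

Strategyproof location of one facility on a line goes back to \citet{Moulin1980}, and \citet{Procaccia2009} began the study of approximation ratios. \citet{FT2014} proved that deterministic anonymous strategyproof mechanisms for three or more facilities have unbounded ratio for the social cost and the maximum cost. \citet{FT2016} introduced the randomized Equal Cost mechanism, which is group strategyproof and approximates the maximum cost within a factor of 2 for any number of facilities.

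The envy ratio comes from fair division \citep{Lipton2004}. In facility location, \citet{Cai2016} studied its additive counterpart, the maximum envy, and \citet{Walsh2025} studied the Gini index. For the envy ratio with one facility on a fixed interval, \citet{Ding2020} obtained the tight deterministic ratio 2 and a randomized lower bound of 1.0314. \citet{Aziz2025} placed the randomized ratio between 1.12579 and $1+2/\sqrt5$. \citet{Liu2021} showed that the best deterministic ratio for $k$ homogeneous facilities is $2k/(2k-1)$. We know of no earlier randomized lower bound for the envy ratio with several facilities.

Comparing a mechanism with an optimum that has fewer resources is in the spirit of \citet{Bulow1996}. \citet{Caragiannis2016} augment capacities in facility assignment, and \citet{Gomes2026} enlarge the space in which the facility may be placed. Set-based mechanisms are closely related to false-name-proof ones \citep{Todo2011}. Our deterministic lower bound uses the fact that nested point sets cannot all be evenly spaced, which goes back to \citet{deBruijn1949}.

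\section{Preliminaries}\label{pre}

Each agent $i\in N=\{1,\dots,n\}$ has a private location $x_i$, and $\x=(x_1,\dots,x_n)$ is the location profile. A \textit{placement} is a nonempty finite set $Y$ of facility locations. The cost of an agent at $z$ is $cost(Y,z)=\min_{y\in Y}|y-z|$.

\textbf{Mechanisms.} A deterministic $m$-facility mechanism $f$ maps each profile to a placement of at most $m$ facilities. A randomized one maps each profile to a distribution over such placements, and $cost(f(\x),z)$ then denotes the expected cost. Deterministic mechanisms count as a special case of randomized ones. A mechanism is \textit{set-based} if $f(\x)$ depends only on the set $A=\{x_1,\dots,x_n\}$, in which case we also write $f(A)$.

\textbf{Strategyproofness and Group Strategyproofness.} A mechanism is \textit{strategyproof} if $cost(f(x_i',\x_{-i}),x_i)\ge cost(f(\x),x_i)$ for all $\x$, $i$ and $x_i'$. It is \textit{group strategyproof} if no joint misreport of a nonempty coalition strictly lowers the cost of all its members.

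\textbf{Envy Ratio.} An agent at $z$ has utility $T-cost(Y,z)$. Here $T$ is an upper bound on all costs, specified in each setting. Let $M(Y,\x)$ and $\mu(Y,\x)$ be the largest and the smallest cost of an agent, and let $D(Y,\x)=M(Y,\x)-\mu(Y,\x)$ be the \textit{maximum envy}. The envy ratio is
\begin{equation}\label{er}
ER(Y,\x)=\frac{T-\mu(Y,\x)}{T-M(Y,\x)}=1+\frac{D(Y,\x)}{T-M(Y,\x)}.
\end{equation}
It equals 1 whenever $D=0$, and $+\infty$ if $D>0$ and $M=T$. It is nondecreasing in both $D$ and $M$, and it is at least $1+D/T$. For a mechanism, $ER(f,\x)=\mathbb{E}_{Y\sim f(\x)}ER(Y,\x)$.

\textbf{Approximation Ratio.} Let $OPT_k(\x)=\inf_{|Y|\le k}ER(Y,\x)$. The approximation ratio of $f$ against $k$ facilities is
\[
\rho_k(f)=\sup_{\x}\frac{ER(f,\x)}{OPT_k(\x)}.
\]
Profiles with a single location show that $\rho_k(f)\ge1$. We call $f$ \textit{$k$-optimal} if $\rho_k(f)=1$.

\textbf{Notations.} For a profile on the line, $lm(\x)$ and $rm(\x)$ are its extreme locations and $L(\x)=rm(\x)-lm(\x)$. For a profile or a finite set $A$, let $\ell_q(A)$ be the least $\ell\ge0$ such that $q$ closed intervals of length $\ell$ cover $A$.

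\section{Envy Ratio on a Fixed Interval}\label{fixed}

Agents and facilities now lie in $[0,L]$, and $T=L$. Rescaling changes neither envy ratios nor incentives, so each proof may choose a convenient $L$.

We start with two lemmas that hold on the line for any value of $T$. The first gives a sufficient condition for matching the optimum.

\begin{lemma}\label{cover}
Let $Z$ be a placement with $M(Z,\x)\le\ell_{2k}(\x)$. Then $M(Z,\x)\le D(Y,\x)$ for every placement $Y$ with $|Y|\le k$, and $ER(Z,\x)\le OPT_k(\x)$.
\end{lemma}

\begin{proof}
Write $M=M(Y,\x)$ and $\mu=\mu(Y,\x)$. Every agent lies in $[y-M,y-\mu]$ or in $[y+\mu,y+M]$ for some $y\in Y$. These are at most $2k$ intervals of length $D(Y,\x)$. Hence
\[
D(Z,\x)\le M(Z,\x)\le \ell_{2k}(\x)\le D(Y,\x)\le M(Y,\x),
\]
and (\ref{er}) gives $ER(Z,\x)\le ER(Y,\x)$.
\end{proof}

\begin{lemma}\label{share}
If $p_1<\dots<p_q$ and $|Y|<q$, then $cost(Y,p_j)+cost(Y,p_{j+1})\ge p_{j+1}-p_j$ for some $j$.
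\end{lemma}

\begin{proof}
Two of the points have a common nearest facility $y$. The points of the line to which $y$ is nearest form an interval, so $y$ is nearest to two consecutive points $p_j,p_{j+1}$. The triangle inequality completes the proof.
\end{proof}

\subsection{Deterministic Mechanisms}

We first prove a lower bound for set-based mechanisms. It rests on two lemmas.

\begin{lemma}\label{mono}
Let $f$ be set-based and strategyproof. If $z\in A\subseteq B$ and $|B|\le n$, then $cost(f(A),z)\le cost(f(B),z)$.
\end{lemma}

\begin{proof}
By induction we may assume $B=A\cup\{b\}$ with $b\notin A$. Since $|A|<n$, some profile with location set $A$ has two agents at $z$. One of them obtains $f(B)$ by reporting $b$.
\end{proof}

A \textit{gap} of a finite set $P\subset\mathbb{R}$ is the interval between two consecutive points of $P$.

\begin{lemma}\label{count}
Let $C=\{a,a+1,\dots,a+W\}$, and let $P$ be a nonempty finite set whose gaps have length at least $3$ and less than $2W$. Suppose that exactly $\nu$ gaps have their midpoint in $[a+1,a+W-1]$. If $cost(Y,z)\le cost(P,z)$ for all $z\in C$, then at least $\nu+1$ facilities of $Y$ are nearest to some point of $C$.
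\end{lemma}

\begin{proof}
We may assume $\nu\ge1$. The $\nu$ gaps are consecutive. Let $p_0<\dots<p_\nu$ be their endpoints. Only $p_0$ can be smaller than $a$, and only $p_\nu$ can exceed $a+W$. Let $z_i$ be a point of $C$ nearest to $p_i$, and let $y_i$ be a facility nearest to $z_i$. Then $|y_i-z_i|\le|p_i-z_i|$, which has the following consequences.
\begin{itemize}
\item If $p_i\in[a,a+W]$, then $|y_i-p_i|\le1$.
\item If $p_0<a$, then $y_0\le 2a-p_0\le p_1-2$.
\item If $p_\nu>a+W$, then $y_\nu\ge2(a+W)-p_\nu\ge p_{\nu-1}+2$.
\end{itemize}
Hence $y_i<y_{i+1}$ whenever $p_i$ or $p_{i+1}$ lies in $[a,a+W]$. If neither does, then $\nu=1$ and $y_1-y_0\ge2W-(p_1-p_0)>0$.
\end{proof}

\begin{theorem}\label{detlower}
If $n\ge k^2$, every deterministic set-based $m$-facility mechanism that is strategyproof and $k$-optimal has $m\ge 11k/5-19\sqrt k$.
\end{theorem}

\begin{proof}
The bound is negative for $k<64$, so let $k\ge64$. Put
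\[
w=\lceil\sqrt k\rceil\ge8,\qquad \Lambda=2w^2,\qquad h=k-w,\qquad L=2k\Lambda .
\]
For $0\le j<h$, let the \textit{window} $V_j$ consist of the integers in $[2j\Lambda,2j\Lambda+\Lambda]$. Draw $a_0,\dots,a_{h-1}$ independently and uniformly from $\{0,\dots,\Lambda-3w\}$. For $W\in\{2w,3w\}$ define
\[
C_j^W=2j\Lambda+\{a_j,\dots,a_j+W\},\qquad A^W=\bigcup_j C_j^W,\qquad B_j^W=A^W\cup V_j .
\]
Note that $B_j^W$ does not depend on $a_j$, and that $|B_j^W|\le k(3w+1)+\Lambda+1\le k^2$. Let $f$ be the mechanism. We bound the expected size of $f(A^W)$ when $W$ is drawn independently, equal to $3w$ with probability $2/5$ and to $2w$ otherwise.

Fix $j$ and all $a_i$ with $i\ne j$. Translate coordinates so that $V_j=\{0,\dots,\Lambda\}$.

\textbf{Step 1.} We show that, for both values of $W$, every closed subinterval of $[0,\Lambda]$ of length $W+3$ contains a facility of $f(B_j^W)$.

Use $w$ evenly spaced facilities for $V_j$ and one for each other set $C_i^W$. These are at most $k$ facilities, and they serve $B_j^W$ with maximum cost at most $W/2$. Since $f$ is $k$-optimal, the maximum envy $D$ of $f(B_j^W)$ satisfies $D/L\le (W/2)/(L-W/2)$. As $L\ge W^2$, this gives $D\le(W+1)/2$.

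If no facility lay in $[0,\Lambda]$, the cost would be linear with slope $\pm1$ on one half of this interval. We would then have $D\ge\Lambda/2>(W+1)/2$. So some agent has cost at most $1/2$, and every agent has cost at most $W/2+1$. The claim follows by considering an integer nearest to the center of the subinterval.

\textbf{Step 2.} We construct two sets $P^{3w}\subseteq P^{2w}$ that do not depend on $a_j$.

Choose $p_0\in f(B_j^{3w})\cap[3w,6w+3]$. While $p_i+3w+6\le\Lambda-3w$, choose $p_{i+1}\in f(B_j^{3w})\cap[p_i+3,p_i+3w+6]$. These points form $P^{3w}\subset[3w,\Lambda-3w]$. Its gaps have total length at least $\Lambda-12w-9\ge(1-7/w)\Lambda$.

Call a gap \textit{long} if its length exceeds $2w+9$, and \textit{short} otherwise. To obtain $P^{2w}$, add to each long gap a point of $f(B_j^{2w})$ from its central subinterval of length $2w+3$. All gaps of both sets have length between $3$ and $3w+6<4w$.

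We have $A^{3w}\subseteq B_j^{3w}$ and $A^{2w}\subseteq B_j^{2w}\subseteq B_j^{3w}$. By Lemma \ref{mono}, for both values of $W$,
\[
cost(f(A^W),z)\le cost(P^W,z)\qquad\text{for all }z\in C_j^W .
\]
Lemma \ref{count} now yields $1+\nu_j$ facilities of $f(A^W)$ that are nearest to points of $C_j^W$. Here $\nu_j$ counts the gaps of $P^W$ with midpoint in $[a_j+1,a_j+W-1]$. By Lemma \ref{mono} and Step 1, these facilities are within distance $W/2+1<\Lambda/2$ of $V_j$. Hence different windows yield different facilities.

\textbf{Step 3.} We estimate $\mathbb{E}\nu_j$. Given $W$, a fixed point of $[3w,\Lambda-3w]$ lies in $[a_j+1,a_j+W-1]$ with probability at least $(W-2)/\Lambda$. Therefore a gap of $P^{3w}$ of length $g$ contributes to $\Lambda\,\mathbb{E}\nu_j$ at least
\begin{align*}
\tfrac25(3w-2)+\tfrac35(2w-2)&=\tfrac{12}5w-2 &&\text{if it is short},\\
\tfrac25(3w-2)+\tfrac35\cdot2(2w-2)&=\tfrac{18}5w-\tfrac{16}5 &&\text{if it is long}.
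\end{align*}
Since $g\le2w+9$ in the first case and $g\le 3w+6$ in the second, the contribution is at least $(6/5-7/w)g$. Thus $\mathbb{E}\nu_j\ge(6/5-7/w)(1-7/w)\ge6/5-16/w$. Summing over the windows and using $\sqrt k\le w\le\frac98\sqrt k$, we obtain
\[
m\ge\mathbb{E}|f(A^W)|\ge(k-w)\left(\frac{11}5-\frac{16}w\right)\ge\frac{11}5k-19\sqrt k .\qedhere
\]
\end{proof}

We now give a deterministic mechanism. It refines a grid, and it decides whether to split a cell by looking only at the reports outside that cell. Take $L=1$. A \textit{dyadic interval} is a closed interval obtained from $[0,1]$ by halving zero or more times.

\begin{definition}
Let $A$ be the set of reported locations. A dyadic interval $J$ of length $|J|$ is divisible if $\ell_{2k}(A\setminus J)<|J|/2$. Let $G(A)$ be the closure of the set consisting of $0$, $1$ and the midpoints of all divisible intervals. For each reported location, Mechanism $k$-Dyadic opens a facility at the nearest point of $G(A)$, with ties broken to the left.
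\end{definition}

\begin{theorem}\label{detupper}
Mechanism $k$-Dyadic is set-based, strategyproof and $k$-optimal, and it opens at most $4k+3$ facilities.
\end{theorem}

\begin{proof}
The mechanism is set-based by definition. If $J$ is divisible, then so is every dyadic interval containing $J$, because it is longer and has no more reports outside it. Also, $[0,1]$ is always divisible. It follows that the endpoints of a divisible interval belong to $G(A)$, and that $G(A)$ misses the interior of every dyadic interval that is not divisible.

If $|A|\le2k+1$, every dyadic interval containing a report is divisible. Then $A\subseteq G(A)$ and the output is $A$. All costs are zero, so all claims hold at this profile.

Suppose $|A|\ge2k+2$. A sufficiently short interval $J$ contains at most one point of $A$, so $\ell_{2k}(A\setminus J)$ is at least the length of the smallest gap of $A$. Hence only finitely many intervals are divisible. The set $G(A)$ is finite, and its gaps are dyadic intervals that are not divisible.

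\textbf{Strategyproofness.} An agent with positive cost lies in the interior of a gap $J$ of $G(A)$, and she is served by the nearer endpoint of $J$. If her misreport produces the set $A'$, then $A'\setminus J\supseteq A\setminus J$. So $J$ is still not divisible, no facility is opened in its interior, and she does not gain.

\textbf{Envy ratio.} An agent in a gap $J$ has cost at most $|J|/2\le\ell_{2k}(A\setminus J)\le\ell_{2k}(A)$. By Lemma \ref{cover}, the mechanism is $k$-optimal.

\textbf{Number of facilities.} Let $J$ be a shortest divisible interval and $s=|J|/2$. Every point of $G(A)$ is a multiple of $s$, so the midpoints of its gaps are at least $s$ apart. The reports in an interval of length less than $s$ therefore open at most two facilities. The set $A\setminus J$ is covered by $2k$ such intervals. The reports in $J$ can open only the endpoints and the midpoint of $J$. The total is at most $4k+3$.
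\end{proof}

\subsection{Randomized Mechanisms}

This subsection proves the main result and is independent of the previous one.

Two difficulties arise in the lower bound. A mechanism with spare facilities can equalize the agents' costs at many different levels. It can also deter lies by occasionally moving facilities far from everyone, as in \citet{Cai2016}. Our instance deals with both. The shortage of one facility bounds the common level from below, and three agents at the left end bound it from above. The agents are spread over the whole interval, so a large cost for one of them implies large envy. An agent at the right end can then pull a facility toward her true location.

\begin{theorem}\label{randlower}
If $m<2k$ and $n\ge2k+1$, every randomized strategyproof $m$-facility mechanism $f$ satisfies $\rho_k(f)\ge1+\frac1{25(m+2)}$.
\end{theorem}

\begin{proof}
Since $OPT_k$ is nonincreasing in $k$, we may replace $k$ by $\lfloor m/2\rfloor+1$. We still have $m\le2k-1$, and it suffices to prove $\rho_k(f)\ge1+\frac1{50k}$. For $k=1$, this follows from Theorem 3 of \citet{Ding2020}: every randomized strategyproof one-facility mechanism has $\rho_1(f)\ge1.0314$.

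Let $k\ge2$, $L=14k-6$ and $z=L-3$. In the profile $\x$, agent $n$ is at $z$, and the other agents occupy exactly the $2k$ locations
\[
0,\ 1,\ 7,\ 14,\ \dots,\ 7(2k-2).
\]
The profile $\x'$ is the same, except that agent $n$ is at $L$. Call the occupied locations other than $1$ the \textit{key points}. Each profile has $2k$ key points. Consecutive key points are $7$ apart, except that the last two are $5$ apart in $\x$ and $8$ apart in $\x'$.

Pair the key points from left to right. In $\x$, facilities at the midpoints of the $k$ pairs give all agents costs in $[5/2,7/2]$. In $\x'$, do the same but move the first facility to $4$. All costs then lie in $[3,4]$. Hence
\begin{equation}\label{opt}
OPT_k(\x),\ OPT_k(\x')\le1+\frac1{L-4}.
\end{equation}

Let $Y$ be any placement of at most $2k-1$ facilities. Write $M,\mu,D$ for its parameters at $\x$, and $M',\mu',D'$ for those at $\x'$. Applying Lemma \ref{share} to the key points gives $M\ge5/2$ and $M'\ge7/2$. If $Y$ has a facility in $[0,1)$, then $\mu,\mu'\le1/2$. Otherwise, $cost(Y,0)=cost(Y,1)+1$. In both cases $D\ge1$ and $D'\ge1$.

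We first claim that
\begin{equation}\label{low}
cost(Y,z)\ge3-D .
\end{equation}
Consider the consecutive key points of $\x$ given by Lemma \ref{share}. If they are $7$ apart, then $M\ge7/2$ and $cost(Y,z)\ge7/2-D$. Otherwise they are the last two. Then $2\,cost(Y,z)+D\ge5$, so $cost(Y,z)\ge(5-D)/2\ge3-D$.

Next we claim that
\begin{equation}\label{up}
cost(Y,z)\le\frac{7D'-1}6 .
\end{equation}
The right side is at least $D'$. Let $c=cost(Y,L)$. The rightmost facility is at $L-c$, so $cost(Y,z)\le|c-3|$. There are three cases.

\textbf{Case 1.} $c<3$. Since $c\ge M'-D'\ge7/2-D'$, we have $3-c\le D'-1/2$.

\textbf{Case 2.} $c\ge3$ and $Y$ has a facility in $[0,7]$. This facility is within distance $3$ of one of the agents at $0$, $1$ and $7$. Thus $\mu'\le3$, and $c-3\le\mu'+D'-3\le D'$.

\textbf{Case 3.} $c\ge3$ and $Y$ has no facility in $[0,7]$. Then $D'\ge cost(Y,0)-cost(Y,7)=7$. Every point of $[0,L]$ is within distance $4$ of an agent of $\x'$, so $\mu'\le4$. Thus $c-3\le D'+1\le(7D'-1)/6$.

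This proves (\ref{up}). Strategyproofness requires $cost(f(\x),z)\le cost(f(\x'),z)$. Taking the expectation of (\ref{low}) under $f(\x)$ and of (\ref{up}) under $f(\x')$, we obtain
\begin{equation}\label{sum}
6\,\mathbb{E}_{Y\sim f(\x)}D(Y,\x)+7\,\mathbb{E}_{Y\sim f(\x')}D(Y,\x')\ge19 .
\end{equation}
So the expected maximum envy is at least $19/13$ at one of the two profiles. By (\ref{er}) and (\ref{opt}),
\[
\rho_k(f)\ge\left(1+\frac{19}{13L}\right)\frac{L-4}{L-3}=1+\frac{6L-76}{13L(L-3)}\ge1+\frac1{50k}.
\]
The last inequality is equivalent to $1652k^2-2870k-702\ge0$, which holds for $k\ge2$.
\end{proof}

With one facility fewer, a mechanism fails even on instances where $k$ facilities remove all envy.

\begin{theorem}\label{envyfree}
Let $k\ge2$, $m\le2k-2$ and $n\ge2k-1$. For every randomized strategyproof $m$-facility mechanism $f$, there is a profile $\x$ with $OPT_k(\x)=1$ and $ER(f,\x)>1$.
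\end{theorem}

\begin{proof}
Take $L=4k-3$. Let the first $n-1$ agents occupy $0,2,\dots,4k-6$, and let $x_n\in\{L-1,L\}$. Facilities at $1,5,\dots,4k-7$ and $x_n-1$ give every agent cost 1, so $OPT_k=1$ at both profiles.

Suppose that $f$ has envy ratio 1 at both. Then almost surely all agents have a common cost $t$. Lemma \ref{share} gives $t\ge1$. The leftmost facility is at $t$, so the agent at $2$ gives $t\le|2-t|$. Hence $t=1$. An agent at $L-1$ therefore has cost 1, while reporting $L$ brings a facility to her location. This contradicts strategyproofness.
\end{proof}

For the upper bound we use the mechanism of \citet{FT2016}, in its version for linear costs on a bounded interval.

Let $\ell=\ell_m(\x)$. Cover the agents greedily from the left by intervals $[a_j,a_j+\ell]$, $1\le j\le t$, where $a_j$ is the leftmost location not yet covered. Then $t\le m$. Put
\[
b_j=\min\{a_j,\ rm(\x)-(t-j+1)\ell\},\qquad I_j=[b_j,b_j+\ell].
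\]
We have $b_{j+1}\ge b_j+\ell$, and all $I_j$ lie in $[lm(\x),rm(\x)]$ because $t\ell\le L(\x)$. If $j$ is the first index with $b_j<a_j$, then $I_j,\dots,I_t$ tile $[b_j,rm(\x)]$. So the intervals $I_j$ still cover all agents.

\begin{definition}[\citealp{FT2016}]
Let $Y_1$ consist of the left endpoints of $I_j$ for odd $j$ and the right endpoints for even $j$. Let $Y_2$ consist of the opposite endpoints. Mechanism $m$-Equal Cost outputs $Y_1$ or $Y_2$, each with probability $1/2$.
\end{definition}

\begin{lemma}[\citealp{FT2016}]\label{ec}
Mechanism $m$-Equal Cost is group strategyproof. Every agent has expected cost $\ell_m(\x)/2$, and cost at most $\ell_m(\x)$ in each realization.
\end{lemma}

\begin{proof}
We include the short argument. Let $U=\bigcup_jI_j$. We claim that the expected cost of any point $z$ is $\ell/2+dist(z,U)$.

Facing endpoints of consecutive intervals belong to the same placement. Thus every point of $Y_1$ is at least $\ell$ away from every point of $Y_2$. If $z\in I_j$, its two costs therefore sum to exactly $\ell$. If $z\notin U$, the one or two endpoints adjacent to $z$ belong to the same placement. Its two costs are then $dist(z,U)$ and $dist(z,U)+\ell$. This proves the claim and both statements about costs.

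Suppose that all members of a coalition $S$ gain from a misreport that produces $\ell'$ and $U'$. Then $\delta=\max_{i\in S}dist(x_i,U')$ satisfies $\ell'+2\delta<\ell$. The agents outside $S$ lie in $U'$. Extending each interval of $U'$ by $\delta$ on both sides covers $\x$ with at most $m$ intervals shorter than $\ell$, a contradiction.
\end{proof}

\begin{theorem}\label{main}
Let $k\ge1$ and $n\ge2k+1$. A randomized strategyproof $k$-optimal $m$-facility mechanism on a fixed interval exists if and only if $m\ge2k$. More precisely:
\begin{enumerate}
\item[(i)] Mechanism $2k$-Equal Cost is group strategyproof, and each of its realizations has envy ratio at most $OPT_k(\x)$.
\item[(ii)] If $m<2k$, the infimum of $\rho_k(f)$ over randomized strategyproof $m$-facility mechanisms lies between $1+\frac1{25(m+2)}$ and $1+\frac1{2m-1}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Lemmas \ref{cover} and \ref{ec}. The lower bound in (ii) is Theorem \ref{randlower}. The upper bound is that of \citet{Liu2021}: fixed facilities at $(2j-1)L/(2m)$, $1\le j\le m$, give $D\le M\le L/(2m)$ and hence envy ratio at most $1+\frac1{2m-1}$.
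\end{proof}

\subsection{Discussion}

The threshold $2k$ is the same whether we require strategyproofness or group strategyproofness, and whether the optimum is matched in expectation or in every realization. Fairness is also not obtained by making everyone badly off. By Lemma \ref{cover}, the maximum cost of Mechanism $2k$-Equal Cost never exceeds that of any placement of $k$ facilities.

The proofs also apply to the maximum envy $D$. Let $k\ge2$ and $n\ge2k+1$, and compare a strategyproof mechanism with the least maximum envy of $k$ facilities. For $m\le2k-2$, no finite multiplicative guarantee is possible, by Theorem \ref{envyfree}. For $m=2k-1$, the factor is at least $19/13$ by (\ref{sum}), since $k$ facilities achieve $D=1$ at both profiles. For $m=2k$, the factor is at most 1.

\section{Envy Ratio on a Relative Interval}\label{relative}

In the second setting of \citet{Ding2020}, agents may lie anywhere on the real line. For a parameter $\beta>0$, facilities must lie in $[lm(\x)-\beta L(\x),rm(\x)+\beta L(\x)]$, and $T=(1+\beta)L(\x)$.

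The proof of Theorem \ref{randlower} used an end of the interval to force an agent to be served from one side. Here nearby agents play that role, at the price of one facility in the bound.

\begin{theorem}\label{rel}
Let $\beta>0$. On the relative interval, Mechanism $2k$-Equal Cost is group strategyproof and $k$-optimal. If $k\ge2$, $n\ge2k+1$ and $m\le2k-2$, no randomized strategyproof $m$-facility mechanism is $k$-optimal.
\end{theorem}

\begin{proof}
Equal Cost places its facilities in $[lm(\x),rm(\x)]$, so Lemmas \ref{cover} and \ref{ec} give the first statement.

For the second, let the first $n-1$ agents occupy $0$, $14$ and the points $10j+3$ for $1\le j\le2k-2$. Let $x_n\in\{8,10\}$. Consider the $k$ facilities at $x_n/2$ and at the midpoints of the pairs $(13,23),(33,43),\dots$. They give all agents costs in $[4,5]$, so $OPT_k\le1+1/(T-5)$ at both profiles.

Let $Y$ be a placement of at most $2k-2$ facilities. Applying Lemma \ref{share} to $0$ and the points $10j+3$ gives $M\ge5$. If $Y$ has a facility in $[x_n,14]$, then $\mu\le5/2$ and $D\ge5/2$. Otherwise, the following hold.
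\begin{itemize}
\item If the agent at $13$ has a nearest facility to the left of $x_n$, then $D\ge3$.
\item If she has a nearest facility to the right of $14$, then $D\ge1$.
\item If agent $n$ has a nearest facility to the right of $14$, then $D\ge4$.
\end{itemize}
So $D\ge1$ always, and $D=1$ only if agent $n$ is served from the left. By (\ref{er}), the envy ratio of $Y$ is at least $1+1/(T-5)$, with equality only if $D=1$ and $M=5$.

A $k$-optimal mechanism must attain this equality almost surely at both profiles. All costs then lie in $[4,5]$, and agent $n$ is served from the left. An agent at $8$ thus has cost at least 4 when she is truthful. By reporting $10$ she obtains a facility in $[5,6]$, at cost at most 3. So the mechanism is not strategyproof.
\end{proof}

\section{Envy Ratio in a Euclidean Ball}\label{ball}

Lemma \ref{cover} holds because a sphere on the line consists of two points. In higher dimensions a sphere can carry arbitrarily many agents, and the answer changes. Let agents and facilities lie in the closed ball of radius $1/2$ about the origin $o$ of $\mathbb{R}^d$, with Euclidean distances and $T=1$.

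\begin{theorem}\label{euclid}
Let $d\ge2$ and $k\ge2$. If $n\ge dm+2$, no randomized strategyproof $m$-facility mechanism in the ball is $k$-optimal.
\end{theorem}

\begin{proof}
Let $r=1/10$. Choose $dm+1$ points on the sphere of radius $r$ about $o$ such that any $d+1$ of them are affinely independent. This is possible because finitely many hyperplanes do not cover the sphere. Let the first $n-1$ agents occupy these points. Fix a unit vector $u$, and put $p=u/2$ and $z=p-r^2u$. For $x_n\in\{p,z\}$, facilities at $o$ and $x_n-ru$ give every agent cost $r$. Hence $OPT_k=1$ at both profiles.

A $k$-optimal mechanism almost surely gives all agents equal costs at these profiles. Some facility is nearest to $d+1$ of the points on the sphere. It is equidistant from them, so it is $o$, and the common cost is $r$.

Thus an agent at $z$ has cost $r$ when she is truthful. If she reports $p$, almost surely there is a facility $y$ with $|y-p|=r$. Expanding $|p+(y-p)|^2\le1/4$ gives $\langle u,y-p\rangle\le-r^2$. Therefore
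\[
|y-z|^2=r^2+2r^2\langle u,y-p\rangle+r^4\le r^2-r^4<r^2,
\]
and she gains from the misreport.
\end{proof}

Opening a facility at every report is strategyproof and has envy ratio 1. For fixed $d\ge2$ and any $k\ge2$, the required number of facilities is therefore $\Theta(n)$.

\section{Conclusion and Future Work}

We have measured the cost of strategyproofness by the number of facilities needed to match the optimal envy ratio of $k$ facilities. For randomized mechanisms and $n\ge2k+1$, this number is exactly $2k$ on a fixed interval, and it is $2k-1$ or $2k$ on a relative interval. In a ball of fixed dimension at least two, it is linear in $n$ once $k\ge2$.

Several questions remain open. For $m<2k$ we have determined only the order of the loss, and we do not close the randomized gap for $m=k=1$. The relative interval leaves a gap of one facility. For deterministic mechanisms that may use the identities or multiplicities of agents, our bounds on the fixed interval are $2k$ and $4k+3$, since Theorem \ref{detlower} does not apply to them. It would also be interesting to know whether $2k+O(1)$ facilities suffice on every fixed finite network.

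\begin{thebibliography}{99}

\bibitem[Aziz et~al.(2025)]{Aziz2025}
Aziz, H., Guo, Y., Lam, A., Zhou, H., 2025. Learning-augmented facility location mechanisms for envy ratio. arXiv:2512.11193.

\bibitem[de~Bruijn and Erd\H{o}s(1949)]{deBruijn1949}
de Bruijn, N.G., Erd\H{o}s, P., 1949. Sequences of points on a circle. Indagationes Mathematicae 11.

\bibitem[Bulow and Klemperer(1996)]{Bulow1996}
Bulow, J., Klemperer, P., 1996. Auctions versus negotiations. American Economic Review 86, 180--194.

\bibitem[Cai et~al.(2016)]{Cai2016}
Cai, Q., Filos-Ratsikas, A., Tang, P., 2016. Facility location with minimax envy. In: Proceedings of IJCAI, pp. 137--143.

\bibitem[Caragiannis et~al.(2016)]{Caragiannis2016}
Caragiannis, I., Filos-Ratsikas, A., Frederiksen, S.K.S., Hansen, K.A., Tan, Z., 2016. Truthful facility assignment with resource augmentation: An exact analysis of serial dictatorship. arXiv:1602.08023.

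\bibitem[Ding et~al.(2020)]{Ding2020}
Ding, Y., Liu, W., Chen, X., Fang, Q., Nong, Q., 2020. Facility location game with envy ratio. Computers \& Industrial Engineering 148. Also arXiv:2607.02330.

\bibitem[Fotakis and Tzamos(2014)]{FT2014}
Fotakis, D., Tzamos, C., 2014. On the power of deterministic mechanisms for facility location games. ACM Transactions on Economics and Computation 2(4). Also arXiv:1207.0935.

\bibitem[Fotakis and Tzamos(2016)]{FT2016}
Fotakis, D., Tzamos, C., 2016. Strategyproof facility location for concave cost functions. Algorithmica 76, 143--167. Also arXiv:1305.3333.

\bibitem[Gomes et~al.(2026)]{Gomes2026}
Gomes, R., Klumper, S., Sch\"afer, G., Schl\"oter, J., 2026. Improved lower bounds and output augmentation for facility location mechanisms. arXiv:2607.20196.

\bibitem[Lipton et~al.(2004)]{Lipton2004}
Lipton, R.J., Markakis, E., Mossel, E., Saberi, A., 2004. On approximately fair allocations of indivisible goods. In: Proceedings of ACM EC, pp. 125--131.

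\bibitem[Liu et~al.(2021)]{Liu2021}
Liu, W., Ding, Y., Chen, X., Fang, Q., Nong, Q., 2021. Multiple facility location games with envy ratio. Theoretical Computer Science 864, 1--9.

\bibitem[Moulin(1980)]{Moulin1980}
Moulin, H., 1980. On strategy-proofness and single peakedness. Public Choice 35, 437--455.

\bibitem[Procaccia and Tennenholtz(2009)]{Procaccia2009}
Procaccia, A.D., Tennenholtz, M., 2009. Approximate mechanism design without money. In: Proceedings of ACM EC, pp. 177--186.

\bibitem[Todo et~al.(2011)]{Todo2011}
Todo, T., Iwasaki, A., Yokoo, M., 2011. False-name-proof mechanism design without money. In: Proceedings of AAMAS, pp. 651--658.

\bibitem[Walsh(2025)]{Walsh2025}
Walsh, T., 2025. Equitable mechanism design for facility location. In: Proceedings of IJCAI. Also arXiv:2506.10460.

\end{thebibliography}

\end{document}
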